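# How Many Labels Must Stay Open? Sharp Exponents for Sequential Inference of Stick-Breaking Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential samplers such as SUMO (Das et al., 2015) save memory by fixing the cluster labels of each mini-batch and discarding it. This paper determines how many labels must instead remain revisable if the final partition of $n$ documents is to be close to the posterior in total variation. We study stick-breaking mixtures of multinomials with a fixed vocabulary of size $V$, Dirichlet$(1/2)$ atoms and geometric document lengths, on data drawn from the model. Suppose the stick left after $k$ breaks has length $\exp(-k^{\tau+o(1)})$, with $0\le\tau\le1$. Under mild bounds on the beta parameters, the answer is $n^{1/2+o(1)}$ if $\tau(V-1)>1$ and $n^{1-o(1)}$ if $\tau(V-1)<1$. The second case includes the Pitman–Yor process. The Dirichlet process with $V=2$ lies on the boundary, and we compute its exponent, which is strictly between $1/2$ and $1$. Below these exponents, every algorithm with mini-batches of size $n^{1-\Omega(1)}$ has error tending to one, even with polynomially many particles. A single-particle algorithm that postpones a random subset of the labels attains the exponents.

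## 1. Introduction

MCMC for a Bayesian nonparametric (BNP) mixture stores one label per observation and revisits all of them. Sequential methods try to avoid this cost. A particle filter (PF) carries several labellings of the past (Fearnhead, 2004) and may *rejuvenate* some old labels (Canini et al., 2009). SUMO (Das et al., 2015) carries one labelling and deletes the local variables of a mini-batch once it is processed.

Das et al. support this design with two properties of their ordered stick-breaking process (OSBP). The unbroken part of the stick can shrink exponentially, so few atoms need to be stored (their Theorem 2). Each observation also has the same marginal law as under a Dirichlet process (DP) mixture (their Theorem 4). They go on to argue that SUMO approximates the full posterior, including the labels. The two theorems do not settle this, because later data change the posterior of earlier labels. We ask how close any algorithm can come to discarding its labels while still sampling from the posterior.

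**Contributions.** We answer the question, up to factors $n^{o(1)}$, for the text model of Section 2.1. The number of labels that must stay open is as follows.

| Prior and vocabulary | Open labels |
|---|---|
| Fast decay, including the DP with $V\ge3$ | $n^{1/2}$ |
| DP with concentration $\gamma$ and $V=2$ | $n^{1-1/(2+2\gamma\log(1/\kappa))}$ |
| Slow decay, including Pitman–Yor with any $V$ | $n$ |

Here $\kappa\in(0,1)$ is an explicit function of the mean document length. The **lower bound** (Theorem 1) allows unlimited computation, mini-batches of size $n^{1-\delta}$ and superpolynomially many particles. In particular, the partition produced by SUMO is asymptotically singular to the posterior in this model. The **matching construction** (Theorem 2) gives most documents a permanent label on arrival. It chooses the remaining labels at the end, in a way that cancels the bias of the early decisions.

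**Structure of the paper.** Section 2 defines the problem and gives the lower bound. Section 3 gives the algorithm. Section 4 covers related work, and Section 5 discusses the scope of the results. Complete proofs are in the supplementary material after the references.

**Notation.** $\mathbb S\subset\mathbb R^V$ is the probability simplex, of dimension $d=V-1\ge1$, and $H=\mathrm{Dirichlet}(\frac12,\dots,\frac12)$. For a polynomial $P$ on $\mathbb S$, $G(P)=\int P\,dG$ and $\|P\|_\infty$ is the supremum norm. The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(H)$. The space $\mathcal V_j$ consists of the polynomials of degree at most $j$ that are orthogonal to all polynomials of degree below $j$. For a signed measure $\Delta$, put $\|\Delta\|_{(j)}=\sup\{|\Delta(P)|:P\in\mathcal V_j,\ \|P\|_2=1\}$. The length of a document $x$ is $|x|$. Constants $c,C>0$ may depend on all fixed parameters and may change between lines.

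## 2. Sequential labelling: Posterior sampling with few revisions

In this section we define the model and the class of algorithms, and then state the lower bound.

### 2.1. Preliminaries

**Stick-breaking mixture for texts.** Let $v_j\sim\mathrm{Beta}(a_j,b_j)$ and $\theta_j\sim H$ be independent, and set

$$\alpha_k=\prod_{j\le k}(1-v_j),\qquad w_j=v_j\alpha_{j-1},\qquad G=\sum_{j\ge1}w_j\delta_{\theta_j}.\tag{1}$$

Given $G$, the pairs $(z_t,x_t)$ are independent. The label $z_t$ equals $j$ with probability $w_j$. The document $x_t$ is a vector of word counts with law $f_{\theta_{z_t}}$, where

$$f_\theta(x)=p_{|x|}\binom{|x|}{x_1,\dots,x_V}\prod_{v=1}^V\theta_v^{x_v},\qquad p_\ell=(1-q)q^{\ell-1}\quad(\ell\ge1),\tag{2}$$

and $q\in(0,1)$ is fixed. We write $f_G=\int f_\theta\,dG$. The Dirichlet parameter $1/2$ is the one used in the experiments of Das et al.

**Decay index.** We assume throughout that, for some $\tau\in[0,1]$,

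$$\inf_j a_j>0,\qquad a_j+b_j=O(j),\qquad \log(1/\alpha_k)=k^{\tau+o(1)}\ \text{ a.s.}\tag{3}$$

The quantity $\alpha_k$ is the innovation probability of OSBP. For $\tau>0$, the sticks $\mathrm{Beta}(1,\gamma j^{1-\tau})$ have index $\tau$, and $\tau=1$ gives the DP. A Pitman–Yor process with positive discount has index $0$ (see §S.1).

**Three regimes.** Let

$$\kappa=\kappa(q)=\frac{1-\sqrt{1-q}}{1+\sqrt{1-q}},$$

and define

$$\beta=\begin{cases}1/2&\text{if }\tau d>1\quad(\textit{fast}),\\[2pt] \dfrac1{2+2\gamma\log(1/\kappa)}&\text{if }G\sim DP(\gamma,H)\text{ and }V=2\quad(\textit{critical}),\\[6pt] 0&\text{if }\tau d<1\quad(\textit{slow}).\end{cases}\tag{4}$$

### 2.2. Sequential labelling algorithms

An *$(N,B)$-algorithm* is a randomized procedure that reads $x_1,\dots,x_n$ in mini-batches of predetermined sizes and outputs a label for every document. At each batch boundary $m$ it holds a list of at most $N$ labellings of $x_{1:m}$, computed without seeing later documents. For every such $m$, the first $m$ output labels must differ in at most $B$ places from some member of that list, up to renaming of labels. Time and memory are unrestricted.

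The *error* is the total variation distance between the conditional law of the output partition given $x_{1:n}$ and the posterior law of the partition, averaged over $x_{1:n}$ drawn from (1)–(2).

A PF with $N$ particles and no rejuvenation is an $(N,0)$-algorithm. If rejuvenation changes at most $B$ labels along each ancestral line, it is an $(N,B)$-algorithm. SUMO, with each label recorded when it is discarded, is a $(1,0)$-algorithm.

### 2.3. What the documents reveal

The first lemma shows that $m$ documents resolve the moments of $G$ of degree $j$ to an accuracy of about $m^{-1/2}\kappa^{-j/2}$.

**Lemma 1.** *(a) There is a linear functional $\hat G_m$ on polynomials, computed from the histogram of $x_{1:m}$, such that $\hat G_m(1)=1$ and, uniformly in $G$ and $m$,*

$$\mathbb E\Big[\sup_{\deg P\le J,\ \|P\|_2\le1}|\hat G_m(P)-G(P)|^2\ \Big|\ G\Big]\le\frac{\kappa^{-J-o(J)}}m.$$

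*(b) Fix $\kappa'\in(\kappa,1)$. For almost every $G$ there is $C(G)<\infty$ such that every probability measure $G'$ on $\mathbb S$ satisfies*

$$\chi^2(f_{G'}\,\|\,f_G)\le C(G)\sum_{j\ge0}(\kappa')^j\,\|G'-G\|_{(j)}^2.$$

*Proof.* See §S.2. □

We pass from moments to atoms by interpolation. Put

$$(r_k,D_k)=\begin{cases}(k-1,\ \exp(3k^{2/3}))&d=1,\\ (\lceil dk^{1/d}\rceil,\ k^{9r_k})&d\ge2.\end{cases}$$

Call $\theta_1,\dots,\theta_k$ *regular* if two conditions hold. First, all their coordinates and pairwise distances exceed $k^{-8}$. Second, there are polynomials $L_1,\dots,L_k$ of degree at most $r_k$ with $L_i(\theta_j)=\mathbb I[i=j]$ and $\|L_i\|_\infty<D_k$.

**Lemma 2.** *Almost surely, $\theta_1,\dots,\theta_k$ are regular for all large $k$.*

*Proof.* See §S.3. □

These lemmas suggest where (4) comes from. Separating $k$ atoms uses moments of degree about $k^{1/d}$, which amplifies noise by $\exp(\Theta(k^{1/d}))$. The mass of the other atoms is about $\exp(-k^\tau)$. The regimes compare these two powers of $k$. In the critical case the degree is $2k$, and solving $m^{-1/2}\kappa^{-k}=e^{-k/\gamma}$ gives accuracy $m^{-\beta}$.

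### 2.4. Lower bound on revisions

**Theorem 1.** *Assume (1)–(3) and one of the regimes in (4), and fix $\delta\in(0,1/2)$. Every sequence of $(N,B)$-algorithms with mini-batches of size at most $n^{1-\delta}$ and*

$$B\le n^{1-\beta-\delta},\qquad N\le\exp\big((\log n)^{1+1/V}\big)$$

*has error tending to $1$ as $n\to\infty$.*

*Proof.* See §S.4. □

The proof builds a test. In a posterior sample, the labels of the first $m$ documents encode certain moments of $G$. The first $m$ documents alone cannot determine these moments, but all $n$ documents can check them. An algorithm must therefore guess the moments at time $m$, and $B$ revisions cannot repair the guess.

**Consequence for SUMO.** Theorem 1 covers the DP for every $V\ge2$. With mini-batches of size at most $n^{1-\delta}$, the error of SUMO thus tends to one, whatever its hyper-parameters and number of Gibbs sweeps. One could let discarded documents follow their table when the table's component is resampled. The conclusion persists as long as there are $O(\log n)$ tables, since all groupings of them form a list of size $\exp(O(\log n\log\log n))$.

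## 3. Sequential inference through deferred labels

In this section we attain the exponent $1-\beta$. In the slow regime it suffices to keep every label open, so we consider the other two regimes.

### 3.1. Background

Given $G$ and the documents, the labels are independent with laws

$$\pi_G(j\mid x)=w_jf_{\theta_j}(x)/f_G(x).$$

Suppose we know a lower bound on $\pi_G$ that is valid for most of the $G$ that the final posterior might produce. We can assign permanent labels according to this lower bound and defer a document with the leftover probability. Once $G$ is drawn, the deferred documents supply the missing probability. We need a lower bound whose total mass is close to one.

Fix $\varepsilon>0$. For sample size $m$, put $\eta=m^{-\beta+\varepsilon}$ and $\zeta=m^{-\beta+3\varepsilon}$. In the critical regime let $k=k(m)=\lfloor\gamma\beta\log m\rfloor$. In the fast regime let $k=\lceil(\log m)^\nu\rceil$ for a fixed $\nu\in(1/\tau,d)$. In both cases $k$, $r_k$ and $D_k$ are $m^{o(1)}$.

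A sub-probability measure $F=\sum_{i\le k}\bar w_i\delta_{\bar\theta_i}$ is *plausible at time $m$* if its atoms are regular and

$$\sup\big\{|F(P)-\hat G_m(P)|:\deg P\le2r_k+2,\ \|P\|_\infty\le1\big\}<\eta.\tag{5}$$

**Lemma 3.** *For all large $m$ the following holds. Let $F=\sum\bar w_i\delta_{\bar\theta_i}$ and $F'=\sum w'_j\delta_{\theta'_j}$ be plausible at time $m$. Then there is an injection $i\mapsto i'$ on $\{i:\bar w_i>\zeta\}$ such that $\|\bar\theta_i-\theta'_{i'}\|\le m^{-\varepsilon}$ and*

$$w'_{i'}f_{\theta'_{i'}}(x)\ge(\bar w_i-\zeta|x|)_+\,f_{\bar\theta_i}(x)\qquad\text{for all }x.$$

*Proof.* See §S.5. □

### 3.2. The algorithm

Let $\hat f_m$ be the empirical distribution of $x_{1:m}$, and let $m_0$ be the least power of two that is at least $\sqrt n$. We call the permanent labels *names*.

**Algorithm 1. Deferred labelling.**

1. Defer $x_1,\dots,x_{m_0}$.
2. For each $m=m_0,2m_0,4m_0,\dots$ below $n$:
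   - **Fit.** Choose a measure $F=\sum\bar w_i\delta_{\bar\theta_i}$ that is plausible at time $m$.
   - **Name.** Give each atom with $\bar w_i>\zeta$ the name of the first stored landmark within distance $2n^{-\varepsilon/2}$. If there is none, store the atom as a landmark with a new name.
   - **Bound.** For each name $c$, set
   $$\omega_m(c\mid x)=\sum_{i\text{ named }c}\frac{(\bar w_i-\zeta|x|)_+f_{\bar\theta_i}(x)}{\hat f_m(x)+\eta}.$$
   Set $\omega_m=0$ if there is no plausible $F$ or if this is not a sub-probability kernel.
   - **Label.** For $m<t\le\min(2m,n)$, independently give $x_t$ the name $c$ with probability $\omega_m(c\mid x_t)$, and then discard it. With the remaining probability, defer it.
3. Draw $G^*$ from the posterior of $G$, using the histogram of all documents.
4. Find an injection $\iota$ from names to indices such that $\omega_m(c\mid x)\le\pi_{G^*}(\iota(c)\mid x)$ for all $m,c,x$. If there is none, finish arbitrarily.
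5. Independently assign each document $x$ deferred in round $m$ to index $j$ with probability
   $$\frac{\pi_{G^*}(j\mid x)-\omega_m(\iota^{-1}(j)\mid x)}{1-\sum_c\omega_m(c\mid x)}.$$
   Take $\omega=0$ for indices outside the range of $\iota$ and for the documents of step 1. Output the name $\iota^{-1}(j)$, or a fresh name reserved for $j$.

Plausibility is an open condition, so $F$ may be taken to be the first plausible measure in a fixed enumeration of those with rational parameters.

### 3.3. Properties of the algorithm

**Theorem 2.** *Assume (1)–(3) and the fast or critical regime. Fix $\delta\in(0,1/2)$ and take $\varepsilon=\delta/4$. The error of Algorithm 1 tends to $0$. With probability tending to one, it defers at most $n^{1-\beta+\delta}$ documents and retains only $(\log n)^{O(1)}$ other numbers between documents. Capping the number of deferrals therefore gives a $(1,n^{1-\beta+\delta})$-algorithm with vanishing error, for any mini-batch sizes.*

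*Proof.* See §S.6. □

Theorems 1 and 2 show that $1-\beta$ is the exact exponent. They also show that it matters which documents are kept. For the DP with $V\ge3$, keeping the labels of a current batch of size $n^{0.99}$ open gives error tending to one. Keeping $n^{0.51}$ labels open, chosen by Algorithm 1, gives error tending to zero.

## 4. Related work

The closest work is Das et al. (2015), whose Theorem 4 concerns the law of a single observation and is consistent with our results. Other methods that fix labels on arrival include sequential imputation (Liu, 1996), the PF of Fearnhead (2004) and greedy allocation (Wang & Dunson, 2011). Rejuvenation goes back to Gilks & Berzuini (2001). Canini et al. (2009) apply it to topic models, and May et al. (2014) study empirically its restriction to a reservoir of stored data.

Chopin et al. (2010) document particle degeneracy in mixtures. Golowich et al. (2026) prove a nearly logarithmic lower bound on the number of particles for myopic filters in language model inference. Lattanzi & Vassilvitskii (2017) bound the number of changes needed to maintain an approximately optimal $k$-clustering. We know of no earlier lower bound on the number of revisions needed for posterior sampling in a BNP mixture.

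Several of our tools are borrowed. The eigenvalues in Lemma 1 are those of the Dirichlet-multinomial Gibbs sampler (Khare & Zhou, 2009). Moment methods for binomial mixtures appear in Tian et al. (2017). Comparing mixing measures through interpolating and nonnegative polynomials follows Lindsay (1989) and Wu & Yang (2020). The Gram matrix estimate in §S.4 is that of Cohen et al. (2013). Splitting a kernel into a lower bound and a residual is the device of Nummelin (1978), and Maclaurin & Adams (2014) use likelihood lower bounds to avoid visiting most of the data in MCMC.

## 5. Discussion

The results concern the joint law of the labels. They do not bound held-out perplexity, the main criterion on which SUMO was evaluated.

The vocabulary is fixed as $n$ grows, and the power of $\log n$ in Theorem 2 depends on $V$. We do not bound the running time of the fitting step or of the final posterior draw. Algorithm 1 establishes the exponent, and we do not propose it as a practical method for large vocabularies. On the boundary $\tau d=1$, we determine the exponent only for the DP with $V=2$.

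## 6. Conclusion

In the model studied here, sequential posterior sampling cannot discard all of its labels. Whether it can keep only $n^{1-\Omega(1)}$ of them open depends on how fast the stick shrinks relative to the dimension. The exponential decay that Das et al. use to limit the number of atoms also permits such a saving for the DP. For the Pitman–Yor process, no such saving is possible.

---

# Supplementary material

## S.1. Basic estimates

**Polynomials.** If $\deg P\le J$ and $J\ge1$, then

$$\|\nabla P\|_\infty\le CJ^2\|P\|_\infty,\qquad\|P\|_\infty^2\le CJ^d\|P\|_2^2.\tag{S1}$$

Gradients are taken within the affine hull of $\mathbb S$. The first bound is Markov's inequality for convex bodies (Wilhelmsen, 1974). For the second, note that $H$ is the law of $(y_1^2,\dots,y_V^2)$ for $y$ uniform on the unit sphere. The polynomials of degree at most $2J$ on the sphere form a rotation-invariant space of dimension $O(J^d)$. Its reproducing kernel is therefore constant on the diagonal and equal to that dimension.

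**Weights.** Put $a=\inf a_j$. By (3), $v_j$ stochastically dominates $\mathrm{Beta}(a,Cj)$, so $\mathbb P(v_j\le y)\le C(jy)^a$. By Borel–Cantelli, almost surely

$$\min_{i\le k}w_i\ge k^{-C}\alpha_k\quad\text{for all large }k.\tag{S2}$$

**Number of clusters.** Let $K_m$ be the number of distinct values in $z_{1:m}$. With probability tending to one,

$$K_m\le m^{1-c},\qquad\text{and if }\tau>0\text{ then }K_m\le(\log m)^C.\tag{S3}$$

Indeed, $K_m\le k+\#\{t\le m:z_t>k\}$, and the last count has conditional mean $m\alpha_k$. For the first claim, use $\mathbb E\alpha_k\le\prod_{j\le k}(1-c/j)\le k^{-c}$ with $k=\lceil\sqrt m\rceil$. For the second, take $k=\lceil(\log m)^{2/\tau}\rceil$, so that $m\alpha_k\to0$ almost surely.

**Examples of (3).** For $\mathrm{Beta}(1,\gamma j^{1-\tau})$ sticks, $-\log(1-v_j)$ is exponential with mean $j^{\tau-1}/\gamma$. Kolmogorov's strong law gives $\log(1/\alpha_k)\sim k^\tau/(\gamma\tau)$. For Pitman–Yor sticks $\mathrm{Beta}(1-\sigma,\gamma+j\sigma)$, the mean is asymptotic to $(1-\sigma)/(\sigma j)$ and the variance is $O(j^{-2})$. Hence $\log(1/\alpha_k)\sim\frac{1-\sigma}\sigma\log k$.

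In the critical regime, with $k=\lfloor\gamma\beta\log m\rfloor$, the first example and (4) give

$$\alpha_k=m^{-\beta+o(1)}\ \text{ a.s.},\qquad\kappa^{-2k}\asymp m^{1-2\beta}.\tag{S4}$$

## S.2. Proof of Lemma 1

Define

$$\tilde P(x)=\frac{\int P(\theta)f_\theta(x)\,dH}{f_H(x)},\qquad M_\ell P(\theta)=\frac1{p_\ell}\sum_{|x|=\ell}f_\theta(x)\tilde P(x).$$

The operator $M_\ell$ is self-adjoint on $L^2(H)$. Write $(y)_j$ for the rising factorial. For a monomial $P=\prod\theta_v^{e_v}$ of degree $j$, conjugacy gives $\tilde P(x)=\prod_v(x_v+\frac12)_{e_v}/(\ell+\frac V2)_j$. The multinomial factorial moments then show that $M_\ell P-\lambda_{\ell j}P$ has degree below $j$, where

$$\lambda_{\ell j}=\frac{\ell(\ell-1)\cdots(\ell-j+1)}{(\ell+V/2)_j}=\frac{\binom{2\ell}{\ell+j}}{\binom{2\ell}\ell}\cdot\frac{(\ell+1)_j}{(\ell+V/2)_j}.$$

By self-adjointness, $M_\ell$ acts on $\mathcal V_j$ as multiplication by $\lambda_{\ell j}$. Expanding its polynomial kernel in orthonormal polynomials gives, for every finite signed measure $\Delta$,

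$$\sum_{|x|=\ell}\frac{f_\Delta(x)^2}{f_H(x)}=p_\ell\sum_{j\le\ell}\lambda_{\ell j}\|\Delta\|_{(j)}^2.\tag{S5}$$

For $j\le\ell$, the last factor in $\lambda_{\ell j}$ lies in $[2^{-d},1]$. Also $4^\ell/(2\ell+1)\le\binom{2\ell}\ell\le4^\ell$. The classical generating function

$$\sum_{\ell\ge0}\binom{2\ell}{\ell+j}(y/4)^\ell=\frac{\kappa(y)^j}{\sqrt{1-y}}$$

therefore implies, for fixed $y\in(0,1)$ and $A\ge0$,

$$\sum_{\ell\ge1}y^\ell\ell^A\lambda_{\ell j}=\kappa(y)^{j+o(j)}.\tag{S6}$$

For the upper bound in (S6), absorb the powers of $\ell$ into a slightly larger $y$ and use continuity of $\kappa(\cdot)$.

**(a)** Put $\Lambda_j=\sum_\ell p_\ell\lambda_{\ell j}$. For $P\in\mathcal V_j$, define $\hat G_m(P)=(m\Lambda_j)^{-1}\sum_{t\le m}\tilde P(x_t)$, and extend linearly. This estimator is unbiased, and $\hat G_m(1)=1$.

The density of $H$ is bounded below, and under uniform $\theta$ all count vectors of a given length are equally likely. Hence $f_G(x)\le p_{|x|}\le C|x|^df_H(x)$. For $P\in\mathcal V_j$ with $\|P\|_2=1$, we have $\sum_{|x|=\ell}f_H(x)\tilde P(x)^2=p_\ell\lambda_{\ell j}$. By (S6),

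$$\operatorname{Var}(\hat G_m(P)\mid G)\le\frac C{m\Lambda_j^2}\sum_\ell p_\ell\ell^d\lambda_{\ell j}=\frac{\kappa^{-j+o(j)}}m.$$

Summing over an orthonormal basis of the $O(J^d)$-dimensional space $\bigoplus_{j\le J}\mathcal V_j$ proves (a).

**(b)** Choose $\rho\in(q,1)$ with $\kappa(q/\rho)<\kappa'$. The atoms of $G$ are almost surely dense, so the open sets $\{\theta:\rho\theta<\theta_i\text{ coordinatewise}\}$ cover $\mathbb S$. Take a finite subcover and let $c(G)>0$ be the least weight among its atoms. Then $f_G(x)\ge c(G)\rho^{|x|}f_\theta(x)$ for all $\theta$ and $x$, and hence $f_G(x)\ge c(G)\rho^{|x|}f_H(x)$. Insert this bound in $\chi^2=\sum_xf_{G'-G}(x)^2/f_G(x)$ and apply (S5) and (S6) with $y=q/\rho$. □

## S.3. Proof of Lemma 2

Each coordinate of $\theta\sim H$ gives mass at most $C\sqrt y$ to any interval of length $y$. The conditions on coordinates and distances therefore fail with probability $O(k^2k^{-4})$, which is summable. It remains to construct the $L_i$ with summable failure probability.

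**Case $d=1$.** Identify $\mathbb S$ with $[0,1]$. Then $H$ is the arcsine law, and $\int\log(4|y-\theta|)\,dH(\theta)=0$ for every $y\in[0,1]$. The interval bound above gives $\sup_y\mathbb E\exp(\frac14|\log(4|y-\theta|)|)<\infty$.

Put $W_i(y)=\prod_{j\ne i}4(y-\theta_j)$. For fixed $y$, Bernstein's inequality gives

$$\mathbb P\big(\big|\log|W_i(y)|\big|>k^{2/3}\big)\le2e^{-ck^{1/3}}.$$

Apply this for every $i$, both at $y=\theta_i$ (conditionally on $\theta_i$) and on a grid of mesh $1/(4k^2)$. Since $\|W_i'\|_\infty\le2k^2\|W_i\|_\infty$, the supremum of $|W_i|$ is at most twice its maximum on the grid. Thus $L_i=W_i/W_i(\theta_i)$ has $\|L_i\|_\infty\le2\exp(2k^{2/3})<D_k$, outside an event of summable probability.

**Case $d\ge2$.** Write $r=r_k$. Since $\binom{r+d}d>k$, there is a polynomial $W_i$ of degree at most $r$, chosen independently of $\theta_i$, that vanishes at the other atoms and has $\|W_i\|_\infty=1$.

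The inequality of Brudnyi & Ganzburg (1973) states that if $E$ occupies a fraction $\phi>0$ of the volume of a $d$-dimensional convex body, then on that body $\|P\|_\infty\le(4d/\phi)^r\sup_E|P|$ whenever $\deg P\le r$. Hence $\{|W_i|\le k^{-9r}\}$ has relative volume at most $4dk^{-9}$. The density of $H$ is in $L^{3/2}$, so this set has $H$-measure $O(k^{-3})$. Therefore $L_i=W_i/W_i(\theta_i)$ works for all $i$, except with probability $O(k^{-2})$. □

## S.4. Proof of Theorem 1

### S.4.1. Parameters

Let $m$ be the first batch boundary that is at least $n^{1-\delta/2}$. Then $m\sim n^{1-\delta/2}$, and for large $n$,

$$n\ge m^{1+\delta/2},\qquad B/m\le m^{-\beta-\delta/2}.\tag{S7}$$

The parameters $\varepsilon$ and $k$ in this section are chosen separately from those of Section 3. Take $\varepsilon>0$ small in terms of $\delta$ and the model. Fix $g<1/d$ with $gV>1+1/V$, which is possible because $V/d=1+1/d$. Choose:

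| | fast | critical | slow |
|---|---|---|---|
| $J$ | $\lceil(\log m)^g\rceil$ | $\lceil2(1-\varepsilon)k\rceil$ | $\lceil\log m/\log(1/\kappa)\rceil$ |
| $J'$ | $2J$ | $2k-1$ | $\lfloor(1+\varepsilon)J\rfloor$ |
| $k$ | $\lceil J^d\log^2J\rceil$ | $\lfloor\gamma\beta\log m\rfloor$ | $\lceil J^d\log^2J\rceil$ |
| $h$ | $m^{-1/2}\kappa^{-J/4}$ | $m^{-\beta-\varepsilon}$ | $m^{-\varepsilon}$ |
| $s$ | $m^{-1/2}\kappa^{-J/8}$ | $m^{-\beta-2\varepsilon}$ | $m^{-2\varepsilon}$ |

Let $\mathcal P$ be an orthonormal basis of $\mathcal V_J\oplus\dots\oplus\mathcal V_{J'}$, and write $G(\mathcal P)=(G(P))_{P\in\mathcal P}$. The numbers $k$, $J'$ and $|\mathcal P|$ are at most powers of $\log m$, and every such power is $e^{o(J)}$. We need three relations:

$$mh^2\kappa^J\le e^{-cJ},\tag{S8}$$

$$N(3s/h)^{|\mathcal P|}\to0,\tag{S9}$$

$$(\log m)^A\big(\sqrt{K_m/m}+B/m\big)+\kappa^{-J'/2-o(J')}n^{-1/2}=o_{\mathbb P}(s)\quad\text{for every fixed }A.\tag{S10}$$

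In the fast, critical and slow regimes, the left side of (S8) is respectively $\kappa^{J/2}$, $O(m^{-\varepsilon})$ by (S4), and at most $m^{-2\varepsilon}$.

For (S9), the quantity $|\mathcal P|\log(h/3s)$ is at least $cJ^{d+1}\ge c(\log m)^{gV}$ in the fast regime, and at least $c(\log m)^2$ otherwise. Both dominate $\log N$.

In (S10), the first term is controlled by (S3) and (S7). In the critical regime this uses $\beta+2\varepsilon<1/2$. The last term is at most $m^{-\beta-\delta/4+\varepsilon/2+o(1)}$ in every regime, which is $o(s)$ for small $\varepsilon$.

### S.4.2. Shifting high moments

**Lemma S1.** *There are events $\mathcal A_m$ with $\mathbb P(\mathcal A_m)\to1$ and, for each $u\in[-h,h]^{\mathcal P}$, a probability measure $G^u$ determined by $u$ and $(w_j,\theta_j)_j$, such that the following hold uniformly in $u$.*

1. *The total variation distance between the laws of $G^u$ and $G$ tends to zero.*
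2. *On $\mathcal A_m$, $G^u(P)=G(P)$ whenever $\deg P<J$, and $G^u(\mathcal P)=G(\mathcal P)+u$.*
3. *On $\mathcal A_m$, $|G^u(P)-G(P)|\le he^{o(J)}(\|P\|_\infty+\|\nabla P\|_\infty)$ for every polynomial $P$.*

*Proof.* Put $Q=\sum_{P\in\mathcal P}u_PP$, so that $\|Q\|_2\le h|\mathcal P|^{1/2}$. We change only $\xi=(w_i,\theta_i)_{i\le k}$, and only on an event $\mathcal A_m$ determined by $\xi$. We construct a smooth injection $\xi\mapsto\Psi(\xi)$ on $\mathcal A_m$ for which

$$G^u(P)-G(P)=\langle P,Q\rangle\qquad\text{whenever }\deg P\le J'.\tag{S11}$$

This gives property 2. With $P=1$ it also shows that the total weight is preserved.

*Fast and slow regimes.* Let $\Phi(\theta)$ be the vector of an orthonormal basis of the polynomials of degree at most $J'$, and put $\Gamma=k^{-1}\sum_{i\le k}\Phi(\theta_i)\Phi(\theta_i)^\top$. Then $\mathbb E\Gamma=I$, and $\|\Phi\|^2\le R:=CJ^d$ by (S1). The matrix Chernoff bound (Tropp, 2012) gives

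$$\mathbb P(\lambda_{\min}(\Gamma)\le1/2)\le\dim(\Phi)\,e^{-k/(8R)}\to0.$$

We have $k^{\tau+o(1)}=o(\log m)$, because $gd\tau<1$ in the fast regime and $d\tau<1$ in the slow regime. By (3) and (S2), the event

$$\mathcal A_m=\{\lambda_{\min}(\Gamma)>1/2,\ \min_{i\le k}w_i>m^{-\varepsilon/4}\}$$

has probability tending to one.

Let $\hat Q$ be the coefficient vector of $Q$. Keep the atoms fixed and add $e_i=k^{-1}\Phi(\theta_i)^\top\Gamma^{-1}\hat Q$ to $w_i$. Then $\sum e_i\Phi(\theta_i)=\hat Q$, which is (S11). Moreover $\sum e_i^2=k^{-1}\hat Q^\top\Gamma^{-1}\hat Q$, so $\sum|e_i|\le\sqrt2\|Q\|_2$. This gives property 3, and shows that each weight changes by a relative amount at most $m^{-\varepsilon/2}$. For fixed atoms $\Psi$ is a translation, so it is injective with Jacobian one.

*Critical regime.* Identify $\mathbb S$ with $[0,1]$. Let $\mathcal A_m$ be the event that $\theta_{1:k}$ are regular and $\min_{i\le k}w_i>m^{-\beta-\varepsilon/4}$. Its probability tends to one by Lemma 2, (S2) and (S4).

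Consider the neighbourhood of $\xi$ in which the atoms move by at most $m^{-\varepsilon/2}$ and the weights change by a relative amount at most $m^{-\varepsilon/2}$. For nodes $\theta'_i$ in this neighbourhood and $\deg P<k$,

$$\|P\|_\infty\le kD_k\max_i|P(\theta_i)|\le kD_k\Big(\max_i|P(\theta'_i)|+Ck^2m^{-\varepsilon/2}\|P\|_\infty\Big).$$

Since $D_k=m^{o(1)}$, the Lagrange polynomials $L_i$ are bounded by $2kD_k$ throughout the neighbourhood. By (S1), the Hermite basis polynomials

$$A_i(y)=\big(1-2L_i'(\theta_i)(y-\theta_i)\big)L_i(y)^2,\qquad\tilde A_i(y)=(y-\theta_i)L_i(y)^2$$

are bounded there by $e^{o(k)}$.

Starting at $\xi$, solve

$$\dot w_i=\langle A_i,Q\rangle,\qquad w_i\dot\theta_i=\langle\tilde A_i,Q\rangle,$$

where $A_i$ and $\tilde A_i$ are formed from the current nodes. Both right sides are at most $he^{o(k)}$ in absolute value. Thus $|\dot w_i|/w_i$ and $|\dot\theta_i|$ are at most $m^{-3\varepsilon/4+o(1)}$, and the solution stays in the neighbourhood until time one. Let $\Psi$ be the time-one map. It is the flow of a smooth autonomous vector field, so it is smooth and injective.

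For any polynomial $P$,

$$\frac d{dt}\sum_iw_iP(\theta_i)=\Big\langle\sum_i\big(P(\theta_i)A_i+P'(\theta_i)\tilde A_i\big),\,Q\Big\rangle.$$

This gives property 3. For $\deg P\le2k-1$ the sum in the inner product equals $P$, which gives (S11).

The moment map $M(\xi)=(\sum_iw_i\theta_i^j)_{0\le j<2k}$ satisfies $M\circ\Psi=M+\text{const}$. Therefore $\det D\Psi(\xi)=\det DM(\xi)/\det DM(\Psi(\xi))$. The confluent Vandermonde formula gives

$$|\det DM|=\prod_iw_i\prod_{i<j}(\theta_i-\theta_j)^4.$$

The gaps between nodes and their distances to $\{0,1\}$ are at least $ck^{-8}$. Hence $|\det D\Psi|=1+o(1)$, and the joint arcsine density of the atoms changes by a factor $1+o(1)$.

*Property 1 in all regimes.* The density of $w_{1:k}$ is proportional to

$$\prod_{i\le k}w_i^{a_i-1}\alpha_i^{b_i-1}\alpha_{i-1}^{1-a_i-b_i}.$$

The map $\Psi$ fixes $\alpha_k$. So each $\alpha_i=\alpha_k+\sum_{i<j\le k}w_j$, like each $w_i$, changes by a relative amount at most $m^{-\varepsilon/2}$. By (3), the absolute values of the exponents sum to $O(k^2)$. The density $\varrho$ of $\xi$ therefore satisfies $\varrho(\Psi(\xi))|\det D\Psi(\xi)|=(1+o(1))\varrho(\xi)$ uniformly on $\mathcal A_m$.

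Changing variables gives $\mathbb P(\mathcal A_m,\ \Psi(\xi)\in E)\le(1+o(1))\mathbb P(\xi\in E)$ uniformly in $E$. Finally, $G=\sum_{i\le k}w_i\delta_{\theta_i}+\alpha_k\tilde G$ with $\tilde G$ independent of $\xi$, and $\tilde G$ is unchanged. Property 1 follows. □

### S.4.3. The first $m$ documents do not determine the moments

Let $T_1,\dots,T_N\in\mathbb R^{\mathcal P}$ be computed from $x_{1:m}$ and independent randomness. We claim that

$$\mathbb P\big(\min_a\|T_a-G(\mathcal P)\|_\infty\le3s\big)\to0.\tag{S12}$$

On $\mathcal A_m$, Lemma S1 and (S1) give $\|G^u-G\|_{(j)}=0$ for $j<J$, and $\|G^u-G\|_{(j)}\le he^{o(J)}j^{2+d/2}$ for $j\ge J$. By Lemma 1(b),

$$m\chi^2(f_{G^u}\|f_G)\le C(G)\,mh^2(\kappa')^Je^{o(J)}.$$

By (S8), this tends to zero if $\kappa'$ is close enough to $\kappa$. The total variation distance between $f_{G^u}^{\otimes m}$ and $f_G^{\otimes m}$ is at most $\min(1,\sqrt{m\chi^2/2})$, so its expectation tends to zero uniformly in $u$.

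In (S12), first replace $G$ by $G^u$ and generate the data from $G^u$. By property 1, this changes the probability by $o(1)$. Next generate the data from $G$ again, keeping the target $G^u(\mathcal P)$. By the previous paragraph, this costs another $o(1)$. By property 2, the probability in (S12) thus equals

$$\mathbb P\big(\min_a\|T_a-G(\mathcal P)-u\|_\infty\le3s\big)+o(1),$$

uniformly in $u$. Averaging over $u$ uniform on $[-h,h]^{\mathcal P}$ bounds it by $N(3s/h)^{|\mathcal P|}+o(1)$. Now (S9) proves (S12).

### S.4.4. Posterior labels do determine the moments

For a labelling $y$, let $b$ range over the blocks that $y$ induces on $\{1,\dots,m\}$, and define

$$\bar x_b=\frac1{|b|}\sum_{t\in b}\frac{x_t}{|x_t|}\in\mathbb S,\qquad S_P(y)=\frac1m\sum_b|b|\,P(\bar x_b),\qquad S=(S_P)_{P\in\mathcal P}.$$

Removing one document from a block with $|b|\ge2$ moves its mean by at most $\sqrt2/|b|$. Thus a removal or an insertion changes $|b|P(\bar x_b)$ by at most $\|P\|_\infty+\sqrt2\|\nabla P\|_\infty$, and this bound also holds for singletons. By (S1) and (S10), for large $n$,

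$$\|S(y)-S(y')\|_\infty\le s\quad\text{if }y_{1:m}\text{ and }y'_{1:m}\text{ differ in at most }B\text{ places}.\tag{S13}$$

Now take the true labels $z$. Given $G$ and $z$, the expected distance from $\bar x_b$ to the atom of block $b$ is at most $|b|^{-1/2}$. Since $\sum_b|b|^{1/2}\le\sqrt{mK_m}$,

$$\mathbb E\Big[\Big|S_P(z)-\frac1m\sum_{t\le m}P(\theta_{z_t})\Big|\ \Big|\ G,z\Big]\le\|\nabla P\|_\infty\sqrt{K_m/m}.$$

Given $G$, the average $m^{-1}\sum_tP(\theta_{z_t})$ has mean $G(P)$ and standard deviation at most $\|P\|_\infty/\sqrt m$. Summing over $\mathcal P$ and using (S10) gives $\|S(z)-G(\mathcal P)\|_\infty=o_{\mathbb P}(s)$. Lemma 1(a) and (S10) also give $\|\hat G_n(\mathcal P)-G(\mathcal P)\|_\infty=o_{\mathbb P}(s)$.

Consider the event

$$\mathcal E=\{\|S-\hat G_n(\mathcal P)\|_\infty\le s\},$$

which depends only on the documents and a partition. We have shown that $\mathbb P(\mathcal E)\to1$ for the true partition, and hence for a posterior draw.

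Suppose the algorithm's output satisfies $\mathcal E$ and $\|\hat G_n(\mathcal P)-G(\mathcal P)\|_\infty\le s$. By (S13), some labelling $y$ in its list at time $m$ has $\|S(y)-G(\mathcal P)\|_\infty\le3s$. The at most $N$ vectors $S(y)$ depend only on $x_{1:m}$ and the algorithm's randomness. By (S12), $\mathbb P(\mathcal E)\to0$ for the algorithm.

The error equals the total variation distance between the two joint laws of documents and partition. It therefore tends to one. □

## S.5. Proof of Lemma 3

Write $X\lesssim Y$ for $X\le m^{o(1)}Y$, with a deterministic $o(1)$. By (5), $|F(P)-F'(P)|\le2\eta\|P\|_\infty$ whenever $\deg P\le2r_k+2$.

Let $L_i$ be the interpolating polynomials for the atoms of $F$, and let $\operatorname{dist}(\theta)$ be the distance to the nearest such atom. The polynomial

$$W(\theta)=\Big(1-\sum_iL_i(\theta)\Big)^2+\sum_iL_i(\theta)^2\|\theta-\bar\theta_i\|^2$$

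has degree at most $2r_k+2$, with $F(W)=0$ and $\|W\|_\infty\lesssim1$. At each point, either $|\sum L_i|\le1/2$ or some $|L_i|\ge1/(2k)$. Since $\operatorname{dist}^2\le2$, in both cases $W\ge\operatorname{dist}^2/(4k^2)$. Consequently

$$\sum_jw'_j\operatorname{dist}(\theta'_j)^2\lesssim\eta.\tag{S14}$$

Pair $i$ with $i'$ if $\|\bar\theta_i-\theta'_{i'}\|\le k^{-8}/2$. Regularity makes this a partial matching, in which $\bar\theta_i$ is the atom of $F$ nearest to $\theta'_{i'}$. By (S14), the unpaired atoms of $F'$ have total mass $\lesssim\eta$. For unpaired $i$, use the convention $w'_{i'}=0$ and $\theta'_{i'}=\bar\theta_i$.

Expand $P$ to first order at each $\bar\theta_i$. Its Hessian is bounded by applying (S1) twice, so (S14) controls the remainder. For $\deg P\le2r_k+2$ we obtain

$$\Big|\sum_i\Big[(w'_{i'}-\bar w_i)P(\bar\theta_i)+w'_{i'}\nabla P(\bar\theta_i)\cdot(\theta'_{i'}-\bar\theta_i)\Big]\Big|\lesssim\eta\|P\|_\infty.$$

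First take $P(\theta)=L_i(\theta)^2\,e\cdot(\theta-\bar\theta_i)$, where $e$ is a unit vector along $\theta'_{i'}-\bar\theta_i$. This gives the first bound below for every $i$. Taking $P=L_i$ then gives the second:

$$w'_{i'}\|\theta'_{i'}-\bar\theta_i\|\lesssim\eta,\qquad|w'_{i'}-\bar w_i|\lesssim\eta.$$

If $\bar w_i>\zeta=m^{2\varepsilon}\eta$, then $w'_{i'}\ge\zeta/2$. So $i$ is paired, and $y:=\|\theta'_{i'}-\bar\theta_i\|\le m^{-\varepsilon}$. By regularity, $\theta'_{i'}\ge(1-k^8y)\bar\theta_i$ coordinatewise. Bernoulli's inequality and $|x|\ge1$ now give

$$w'_{i'}f_{\theta'_{i'}}(x)\ge\big(w'_{i'}-|x|k^8w'_{i'}y\big)f_{\bar\theta_i}(x)\ge(\bar w_i-\zeta|x|)f_{\bar\theta_i}(x).$$

The left side is nonnegative, so we may take the positive part on the right. □

## S.6. Proof of Theorem 2

**Good rounds.** Call round $m$ *good* if $G_k=\sum_{i\le k(m)}w_i\delta_{\theta_i}$ is plausible at time $m$ and $\sup_x|\hat f_m(x)-f_G(x)|\le\eta$.

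Almost surely, for all large $m$, the atoms of $G_k$ are regular and $\alpha_k<\eta/2$. This follows from Lemma 2, together with (3) in the fast regime and (S4) in the critical regime. With $J=2r_k+2$, the bound in Lemma 1(a) is $m^{-2\beta+o(1)}$ in both regimes. Also $\mathbb E\sum_x(\hat f_m(x)-f_G(x))^2\le1/m$. By Markov's inequality, the two estimation errors are below $\eta/2$ except with probability $m^{-2\varepsilon+o(1)}$. This is summable over powers of two, so all rounds are good with probability tending to one.

**Few deferrals.** In a good round a plausible $F$ exists. Put

$$a(x)=\sum_i(\bar w_i-\zeta|x|)_+f_{\bar\theta_i}(x),\qquad U(x)=\hat f_m(x)+\eta.$$

Lemma 3 with $F'=G_k$ gives $a\le f_G\le U\le f_G+2\eta$. In particular, $\omega_m$ is a sub-probability kernel. Given $G$ and $x_{1:m}$, each document of the round is deferred with probability

$$\sum_x\frac{f_G(x)}{U(x)}\big(U(x)-a(x)\big)\le\sum_x\min\{f_G(x),2\eta\}+1-\sum_xa(x).$$

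There are $O((\log m)^V)$ count vectors with $|x|\le C\log m$, and for large $C$ the others have total probability at most $1/m$. So the first sum on the right is $\lesssim\eta$. Taking $P=1$ in (5) gives $\sum\bar w_i>1-\eta$, and hence $1-\sum_xa(x)\le\eta+k\zeta/(1-q)$.

The expected number of deferrals in step 1 and in good rounds is therefore at most

$$2\sqrt n+\sum_mm^{1-\beta+3\varepsilon+o(1)}\le n^{1-\beta+3\varepsilon+o(1)}.$$

Since $\delta=4\varepsilon$, Markov's inequality gives the claimed bound.

**Consistent names.** Suppose all rounds are good and $\theta_{1:k(n)}$ are regular, which has probability tending to one. By Lemma 3, each named atom is within $m^{-\varepsilon}\le n^{-\varepsilon/2}$ of one of $\theta_{1:k(n)}$. These true atoms are more than $k(n)^{-8}>4n^{-\varepsilon/2}$ apart. Thus two fitted atoms, from any rounds, receive the same name exactly when they approximate the same true atom. This defines an injection $\iota$ from names to indices. Lemma 3 and $U\ge f_G$ give

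$$\omega_m(c\mid x)\le\pi_G(\iota(c)\mid x)\qquad\text{for all }m,c,x.$$

The names and the kernels $\omega_m$ depend only on the documents, and $(G^*,x_{1:n})$ has the same law as $(G,x_{1:n})$. Hence step 4 succeeds with probability tending to one.

**Correct law.** Condition on $x_{1:n}$ and on a $G^*$ for which step 4 succeeds, with $\iota$ chosen by a fixed rule. The coins used in step 2 are independent of $(x_{1:n},G^*)$. The documents are therefore assigned to indices independently, and a document $x$ from round $m$ receives index $j$ with probability

$$\omega_m(\iota^{-1}(j)\mid x)+\big[\pi_{G^*}(j\mid x)-\omega_m(\iota^{-1}(j)\mid x)\big]=\pi_{G^*}(j\mid x).$$

This is the conditional law of the labels given $G^*$ and the data. Since $G^*$ is a posterior draw, the error is at most the probability that step 4 fails, which tends to zero.

**Storage and the cap.** With probability tending to one, every document has length $O(\log n)$. Each histogram then has $O((\log n)^V)$ nonzero entries. Apart from the deferred documents, the algorithm retains only $O(\log n)$ histograms and fitted measures, and their landmarks.

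Finally, give deferred documents a dummy label until step 5, and assign arbitrary permanent labels once $\lfloor n^{1-\beta+\delta}\rfloor$ documents have been deferred. This is a $(1,n^{1-\beta+\delta})$-algorithm, and it agrees with Algorithm 1 with probability tending to one. □
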